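# Minimax Rate-Optimal Estimation of Maximal Leakage for Any Number of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

For several divergences between two distributions on $S$ symbols, the optimal estimator outperforms the plug-in estimator by a logarithmic factor in the sample size. We determine how much of this gain remains when $d$ distributions are compared. The functional is the maximal leakage $\ln\sum_i\max_j p_{j,i}$, which extends the total variation distance to $d$ distributions. For all large $S$, every $d\ge2$, and $n\ge S\min\{\ln d,\sqrt d\ln^4d/\ln S\}$ samples from each distribution, we show that the minimax mean squared error is within universal constants of

$$\frac Sn\cdot\frac{\ln^4\big(e+\sqrt d\,\ln^3d/\ln S\big)}{\ln^3d+\ln S/\sqrt d}.$$

This rate is $S\sqrt d/(n\ln S)$ up to $d=\ln^2S/(\ln\ln S)^6$. It then passes through a critical window and reaches the plug-in rate $S\ln d/n$. The lower bound rests on a multiscale Markov inequality for Poisson mixtures. The matching estimator is built from a polynomial that arises in quantum search with faulty queries.

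**Index Terms:** Divergence estimation, maximal leakage, effective sample size enlargement, multivariate approximation theory, minimax lower bound

## I. INTRODUCTION

Suppose that we observe $n$ samples from each of $d\ge2$ distributions $P_j=(p_{j,1},\dots,p_{j,S})$, with all samples independent. We wish to estimate

$$I_\infty=\ln F,\qquad F=\sum_{i=1}^S\max_{1\le j\le d}p_{j,i}.\tag{1}$$

For $d=2$, $F-1$ is the total variation distance. In general, $F/d$ is the Bayes probability of success among $d$ equally likely hypotheses. Also, $F$ is the smallest $u$ for which one distribution $Q$ satisfies all the likelihood ratio bounds $p_{j,i}\le uq_i$. The quantity $I_\infty$ is Sibson's information radius of order infinity [7], also called the maximal leakage [8]. We study the minimax risk

$$R(S,d,n)=\inf_{\hat I}\ \sup_{P_1,\dots,P_d}\mathbb E(\hat I-I_\infty)^2 .$$

*Notations:* We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The total variation norm of a signed measure is $\|\cdot\|$. Throughout, $S$ exceeds a universal constant, $L=\ln d$, $\ell=\ln S$, and

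$$z=\frac{\sqrt d\,L^3}{\ell},\qquad \Gamma=\frac{\ln^4(e+z)}{L^3+\ell/\sqrt d}=\frac{\sqrt d}{\ell}\cdot\frac{\ln^4(e+z)}{1+z}.\tag{2}$$

Since $z\le d$ for large $S$, we have $\ln(e+z)\le4L$ and $\Gamma\lesssim L$.

### A. Background and main results

Polynomial approximation yields rate-optimal estimators of entropy [2], [3]. Han, Jiao and Weissman [1] extended the method to the KL, Hellinger and $\chi^2$ divergences; for KL see also Bu et al. [4]. In the regimes they study, the optimal estimator with $n$ samples behaves like the plug-in estimator with $n\ln n$ samples. They ask for a general explanation of this *effective sample size enlargement*. Their approximation arguments take place in a fixed dimension, so they do not show how the gain depends on the number of distributions.

For the functional (1) with $d=2$, Jiao, Han and Weissman [6], following Valiant and Valiant [5], obtained the rate $S/(n\ln n)$ when $n\gtrsim S/\ln S$ and $\ln n\lesssim\ln S$. For general $d$, the closest work is that of Issa, Wagner and Kamath [8]. Counted per distribution, their bounds on the sample complexity at fixed accuracy are of orders $S/\ln S$ and $S\ln d$. Our main result gives the joint dependence on $S$ and $d$.

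**Theorem 1.** *For every $d\ge2$ and*

$$n\ge S\min\Big\{\ln d,\ \frac{\sqrt d\,\ln^4d}{\ln S}\Big\},\tag{3}$$

*we have $R(S,d,n)\asymp S\Gamma/n$. The upper bound holds whenever $n\gtrsim S\Gamma$.*

For comparison we record the risk of the plug-in estimator, which evaluates (1) at the empirical distributions. Its upper bound is the mean squared error analogue of the one in [8].

**Theorem 2.** *For $n\ge S\ln d$, the worst-case mean squared error of the plug-in estimator is of order $S\ln d/n$.*

Thus, for $n\ge S\ln d$, the sample size is enlarged by a factor of order $\ln d/\Gamma$. The next corollary follows from (2) and the identity $\ln z=\frac12\ln(d/\ell^2)+3\ln L$.

**Corollary 1.** *Under (3), the minimax risk has the following orders. In the last row the constants depend on $c>0$.*

| Number of distributions | Order of $nR/S$ |
|---|---|
| $d\le\ln^2S/(\ln\ln S)^6$ | $\sqrt d/\ln S$ |
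| $d\ge\ln^2S/(\ln\ln S)^6$ | $\ln^4(e+z)/\ln^3d$ |
| in particular, $d\asymp\ln^2S$ | $(\ln\ln\ln S)^4/(\ln\ln S)^3$ |
| in particular, $d\ge(\ln S)^{2+c}$ | $\ln d$ |

*Moreover, under (3) and as $S\to\infty$, we have $R=o(S/n)$ if and only if $d\le\ln^2S\cdot\exp\big(o((\ln\ln S)^{3/4})\big)$.*

The right side of (3) exceeds $S\Gamma$ by a factor of order $L^4/\ln^4(e+z)$. This factor is bounded when $d$ is bounded, and when $d\ge(\ln S)^{2+c}$. For other $d$, we do not prove a matching lower bound for $n$ between these two quantities.

### B. Approximation in growing dimension

The estimator follows the recipe of [1]: it localizes the parameter and then estimates an approximation without bias. The difficult task is to compare the largest of $d$ Poisson means with a threshold, which is a noisy version of the OR function. We use a polynomial form of the recursion of Høyer, Mosca and de Wolf [9] for quantum search with faulty queries. Its inputs are band-limited functions of the root intensities. Unbiased estimation of such functions appears in the Gaussian model in [11]. In the critical window we replace the first levels of the recursion by a detector with a very weak signal and a much smaller variance.

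The lower bound starts from the symmetrization and Markov inequality argument of Nisan and Szegedy [10]. We need a perturbation that raises a mean above the threshold and is nearly invisible in the data. Such a perturbation has a small negative part above the threshold, where the null prior has no mass. We cover that negative part by a second perturbation at a lower frequency, and iterate. The duality between estimators and priors that we use is standard [3], [11], [13]. Complex analysis was applied to related dual problems for population recovery in [12].

Section II proves Theorem 2. Sections III and IV prove the upper and lower bounds in Theorem 1. The appendices contain the auxiliary lemmas and the remaining proofs.

## II. PERFORMANCE OF THE PLUG-IN APPROACH

### A. Proof of the upper bound

For $x,F\ge1$ we have $(\ln x-\ln F)^2\le(x-F)^2/F$. Hence, for any estimator $\hat F$,

$$\mathbb E(\hat F-F)^2\lesssim F\epsilon^2+\epsilon^4\quad\Longrightarrow\quad\mathbb E\big(\ln\max\{\hat F,1\}-I_\infty\big)^2\lesssim\epsilon^2+\epsilon^4.\tag{4}$$

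Let $X_{j,i}$ be the counts, let $M_i=n\max_jp_{j,i}$, and let $y_i=\max_j|\sqrt{X_{j,i}}-\sqrt{np_{j,i}}|$. By Lemma 5 and a union bound, $\mathbb Ey_i^4\lesssim L^2$. Also $|\max_jX_{j,i}-M_i|\le2\sqrt{M_i}\,y_i+y_i^2$, and $\sum_i\sqrt{M_i}\le\sqrt{SnF}$. Minkowski's inequality now gives the hypothesis of (4) with $\epsilon^2=SL/n$, for every $n$.

### B. Proof of the lower bound

Let every $P_j$ be uniform, and put $\lambda=n/S\ge L$. For large $d$, Lemma 6(i) gives $\mathbb P(X_{j,i}\ge\lambda+\sqrt{\lambda L}/2)\ge1/d$. The negative part of $\max_jX_{j,i}-\lambda$ has mean at most $\sqrt\lambda$. Therefore

$$\mathbb E\max_jX_{j,i}-\lambda\gtrsim\sqrt{\lambda L}.$$

For bounded $d$ the same bound follows from $\mathbb E|X_{1,i}-X_{2,i}|\gtrsim\sqrt\lambda$, which is obtained by comparing second and fourth moments.

The nonnegative variable $\hat F-1$ thus has mean $\gtrsim\epsilon$ and second moment $\lesssim\epsilon^2$. By the Paley–Zygmund inequality it exceeds a constant multiple of $\epsilon$ with probability bounded away from zero. This proves Theorem 2.

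## III. CONSTRUCTION OF THE OPTIMAL ESTIMATOR

We first treat one symbol under Poisson sampling. The observations are independent $X_j\sim\mathrm{Poi}(\theta_j^2)$ with $\theta_j\ge0$. The target is $\theta_*^2$, where $\theta_*=\max_j\theta_j$.

### A. Estimator construction

The main ingredient is the following threshold test.

**Lemma 1.** *There are universal constants $c_1\in(0,0.1)$ and $C_1$ with the following property. Let $0\le a\le c_1L$ be an integer, $t\ge0$ and $h>0$. There is a statistic $\hat H$ whose mean $H(\theta)$ lies in $[0,1]$ for all $\theta$, such that*

$$H\ge\tfrac34\ \text{ if }\theta_*\le t,\qquad H\le\tfrac14\ \text{ if }\theta_*\ge t+h+C_1a^2L^{-3/2},$$

*and $\ln\mathbb E\hat H^2\lesssim2^{-a}\sqrt d\,(L+h^{-2})$ for all $\theta$.*

We regard $H$ as the probability that a coin answers "low". We cannot flip this coin, but we can estimate without bias the expected output of an algorithm that flips it.

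**Estimator Construction 1.** Fix $a$ as in Lemma 1 and $\delta>0$. Let $\delta_s=(3/2)^s\delta$. Let $\bar s\ge0$ be the least integer for which $\bar r=4\delta_{\bar s}$ satisfies $\bar r^2\ge8(L+\ln(e+1/\delta))$.

1. Split the sample by Poisson thinning. One part $X^{(0)}$ receives the fraction $1/2$. For each $0\le s\le\bar s$, there are $12s+1$ parts, each receiving the fraction $w_s=1/(40(s+1)^3)$. These fractions sum to at most one.

2. Consider the following search, started at $\tau=\tilde\theta:=(2\max_jX^{(0)}_j)^{1/2}$. In round $s=\bar s,\dots,0$, flip $12s+1$ coins, one for each part of that round. Each coin is that of Lemma 1 for the root intensities $\sqrt{w_s}\theta$, with $t=\sqrt{w_s}\tau$ and $h=h_s:=\sqrt{w_s}\delta_s/2$. If $\tau<0$, use $\hat H=0$ instead. Decrease $\tau$ by $3\delta_s/2$ if the majority answers "low", and increase it by that amount otherwise.

3. For each string $\sigma$ of answers, let $\tau_\sigma$ be the final position. Let $\hat p_\sigma$ be the product, over the flips, of $\hat H$ for each "low" and $1-\hat H$ for each "high". Each factor is computed from its own part of the sample. Output $\hat M=\sum_\sigma\hat p_\sigma\tau_\sigma^2$.

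### B. Estimator analysis

**Lemma 2.** *There are universal constants $C,C_2\ge1$ such that, if $\delta\ge Ca^2L^{-3/2}$, then*

$$|\mathbb E\hat M-\theta_*^2|\lesssim\delta\theta_*+\delta^2,$$

$$\mathrm{Var}(\hat M)\lesssim\bar r^2(\theta_*^2+\bar r^2)\exp\big(C_22^{-a}\sqrt d\,(L^3+\delta^{-2})\big).$$

We now prove the upper bound in Theorem 1. Assume $n\gtrsim S\Gamma$. Let $a\ge0$ be the least integer with $2^a\ge4C_2z$. If $a\ge1$, then $z\gtrsim1$ and $a\lesssim\ln(e+z)$. So in all cases

$$\Gamma\gtrsim a^4/L^3.\tag{5}$$

If $a>c_1L$, then $\Gamma\gtrsim L$, and the plug-in estimator suffices by Section II-A.

Suppose that $a\le c_1L$, and take $\delta^2=C_3\Gamma$ with $C_3$ large. By (5), Lemma 2 applies. By (2), the exponent in its variance bound is at most

$$C_22^{-a}\big(z+(1+z)/C_3\big)\ell\le\ell/2 .$$

Since $z\le2^a\le d^{0.1}$, we have $\ell\ge d^{0.4}L^3$. It follows that $\delta^2\gtrsim1/\ell$, $\bar r^2\lesssim\ell$ and $d\lesssim\ell^{5/2}$.

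Use $\mathrm{Poi}(n/2)$ samples from each distribution, compute $\hat M_i$ for each symbol, and set $\hat F=(2/n)\sum_i\hat M_i$. Put $\epsilon^2=S\delta^2/n\lesssim1$. By Cauchy–Schwarz, the bias of $\hat F$ is $\lesssim\sqrt F\epsilon+\epsilon^2$. By independence across symbols,

$$\mathrm{Var}(\hat F)\lesssim\sqrt S\,\ell^2\Big(\frac Fn+\frac S{n^2}\Big)\lesssim F\epsilon^2+\epsilon^4 .$$

So (4) gives risk $\lesssim\epsilon^2$. If some Poisson sample size exceeds $n$, output zero instead. This adds at most $L^2de^{-n/6}$ to the risk, which is $\lesssim\epsilon^2$ because $n\gtrsim S/\ell$. The upper bound is proved.

## IV. MINIMAX LOWER BOUND

We now allow root intensities of either sign. For a signed measure $\mu$ on $\mathbb R^k$ and a bounded function $U$ on $\mathbb N^k$, write

$$\mathcal P\mu=\int\bigotimes_{j}\mathrm{Poi}(\theta_j^2)\,\mu(d\theta),\qquad f_U(\theta)=\mathbb E_\theta U(X).$$

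The unit point mass at $x$ is denoted by $[x]$.

### A. A lower bound on the approximation error

Let $J=[t-2w,t]$ and $\rho(x)=\sqrt{\mathrm{dist}(x,J)}$. The first lemma imitates a measure by one supported on $J$, up to a small remainder.

**Lemma 3.** *Let $b,\sigma>0$, $1\le m\le b^2$ and $w\ge\max\{m/b,\sigma^2/b^2\}$. Let $\mu$ be a positive measure on $\mathbb R$ with $\int e^{(\sigma+6\sqrt{mb})\rho}d\mu\le1$. Then $\mu=v+r+\chi$, where the signed measure $v$ is supported on $J$ and*

$$\|v\|\le1,\qquad\int e^{\sigma\rho}d|r|\le e^{-m},\qquad\chi(\mathbb R)=0,\qquad\|\mathcal P\chi\|\le2e^{-b^2}.$$

The loss in the weight $\sigma$ is additive. This lets us iterate the lemma an unbounded number of times without losing more than a constant factor. For $\theta\in\mathbb R^{d-1}$ and $0<\delta\le w\le t$, put $M=\max_j\theta_j^2$ and

$$G(\theta)=\min\Big\{1,\frac{(M-t^2)_+}{(t+\delta)^2-t^2}\Big\},\qquad\Omega(\theta)=1+\max_j\frac{|\theta_j-t|^4}{w^4}.$$

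**Lemma 4.** *There is a universal $\epsilon_0>0$ with the following property. For every $d\ge2$ there are $0<\delta\le w$ with*

$$\delta^2\asymp\Gamma,\qquad w^2\asymp\frac{L^4}{L^3+\ell/\sqrt d},$$

*such that, for every $t\ge w$, no $U$ with $\|U\|_\infty\le S^2$ satisfies $|f_U-G|\le\epsilon_0\Omega$ on $\mathbb R^{d-1}$.*

### B. Minimax lower bound for $d<S^6$

Take $\delta,w$ from Lemma 4 and put $t^2=\max\{n/S,w^2\}$. By (3), $t^2\asymp n/S$. It therefore suffices to prove $R\gtrsim\delta^2/t^2$.

*1) Two priors for one symbol.* Give $C_0(\mathbb R^{d-1})\times c_0(\mathbb N^{d-1})$ the maximum norm. By Lemma 4, the point $(G/\Omega,0)$ has distance at least $\epsilon_0$ from the subspace $\{(f_U/\Omega,\epsilon_0S^{-2}U)\}$. The Hahn–Banach and Riesz theorems give a signed measure $\mu$ with

$$\int\Omega\,d|\mu|\le1,\qquad\|\mathcal P\mu\|\le S^{-2},\qquad\int G\,d\mu\ge\epsilon_0 .$$

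We may average $\mu$ over permutations of the coordinates. Add mass at $(t,\dots,t)$ to its positive and negative parts to obtain exchangeable probability measures $\mu_1$ and $\mu_0$. Since $|\mu(\mathbb R^{d-1})|\le S^{-2}$, for $\iota=0,1$ we have

$$\int\max_j|\theta_j-t|^4d\mu_\iota\le w^4,\qquad\|\mathcal P\mu_1-\mathcal P\mu_0\|\le2S^{-2},\qquad\int G\,d(\mu_1-\mu_0)\ge\epsilon_0.\tag{6}$$

Up to an additive constant, $((t+\delta)^2-t^2)G$ equals $\max\{M,t^2\}-\max\{M,(t+\delta)^2\}$. Hence some $\tau\in\{t^2,(t+\delta)^2\}$ satisfies

$$\Big|\int\max\{M,\tau\}\,d(\mu_1-\mu_0)\Big|\ge\epsilon_0t\delta.\tag{7}$$

*2) Two priors for the distributions.* Let $N=8St^2$ and $\bar\lambda=\int\theta_1^2d\mu_0\le4t^2$. Under hypothesis $\iota$, give the first $S-1$ symbols independent intensity vectors $(\lambda_{j,i})_j=(\theta_1^2,\dots,\theta_{d-1}^2,\tau)$ with $\theta\sim\mu_\iota$. Under both hypotheses, the last symbol has intensity $N-(S-1)\bar\lambda$ for $j<d$ and $N-(S-1)\tau$ for $j=d$. Define

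$$\Lambda_j=\sum_i\lambda_{j,i},\qquad p_{j,i}=\frac{\lambda_{j,i}}{\Lambda_j},\qquad Z=\frac1N\sum_i\max_j\lambda_{j,i}.$$

The means $Z_\iota=\mathbb E_\iota Z$ lie in $[1/2,2]$. By (7), $|\ln Z_1-\ln Z_0|\ge\epsilon_0\delta/(32t)$.

By (6), $\mathbb E_\iota\max_j|\lambda_{j,i}-t^2|^2\lesssim t^2w^2$ for $i<S$. Lemma 6(ii) then shows that $Z-Z_\iota$ and $\max_j|\Lambda_j-\mathbb E_\iota\Lambda_j|/N$ have root mean square $\lesssim w\sqrt L/(t\sqrt S)$.

We have $\mathbb E_0\Lambda_j=N$. To compare the two hypotheses, let $X_1\sim\mathrm{Poi}(\theta_1^2)$. Cauchy–Schwarz and (6) give

$$\Big|\int\theta_1^2\,d(\mu_1-\mu_0)\Big|\le\Big(2S^{-2}\sum_\iota\mathbb E_\iota(X_1-t^2)^2\Big)^{1/2}\lesssim\frac{t(1+w)}S .$$

Thus $|\mathbb E_1\Lambda_j/N-1|\lesssim(1+w)/(tS)$.

Since $d<S^6$, the quantities $L$, $w$ and $1/\delta$ are bounded by fixed powers of $\ell$. All these errors are therefore $o(\delta/t)$ as $S\to\infty$, uniformly in $d$ and $n$. Also $|\ln F-\ln Z|\le\max_j|\ln(\Lambda_j/N)|$. Consequently, under hypothesis $\iota$,

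$$I_\infty=\ln Z_\iota+o(\delta/t)\quad\text{with probability }1-o(1).\tag{8}$$

*3) Testing.* Observe independent counts $\mathrm{Poi}(\lambda_{j,i})$. By (6), their marginal laws under the two hypotheses have total variation distance at most $1/S$. We have $N\ge8n$ and $N\ge8Sw^2\gg L$. So, with probability $1-o(1)$, the total count is at least $n$ for every $j$. On this event, subsampling produces $n$ independent samples from each $P_j$.

Suppose that an estimator had worst-case risk at most $c\delta^2/t^2$, with $c$ a sufficiently small constant. By (8) and Chebyshev's inequality, it would identify $\iota$ with probability at least $3/4$ under each hypothesis. This contradicts the total variation bound. Hence $R\gtrsim\delta^2/t^2$.

### C. Minimax lower bound for $d\ge S^6$

Here (3) reads $n\ge SL$. Put $\epsilon^2=SL/(4n)$. Under the null hypothesis, every $P_j$ is uniform.

For the alternative, fix $\lfloor S/2\rfloor$ disjoint blocks of $B=\lfloor d/S\rfloor$ indices. In block $i$, choose one index $j$ uniformly at random, and move mass $\epsilon/S$ from symbol $2i$ to symbol $2i-1$ in $P_j$. Then $I_\infty\asymp\epsilon$.

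The $\chi^2$-divergence of this mixture from the null is at most

$$\big(1+(1+2\epsilon^2/S)^n/B\big)^S-1\le e^{S\sqrt d/B}-1=o(1).$$

Thus $R\gtrsim SL/n\gtrsim S\Gamma/n$, which completes the proof of Theorem 1.

## V. CONCLUSIONS AND FUTURE WORK

For the maximal leakage under condition (3), we have determined how far the enlargement phenomenon of [1] extends in the number of distributions. For small $d$, the risk $S/(n\ln S)$ is multiplied by $\sqrt d$, the approximate degree of OR. For larger $d$, it is governed by how fast a Poisson expectation can grow just outside an interval on which it is bounded.

The rate for $n$ between $S\Gamma$ and the threshold (3) remains open. Our estimator also uses the value of $S$, and we have not studied adaptation to it.

## APPENDIX A: AUXILIARY LEMMAS

**Lemma 5.** *If $X$ is Poisson or binomial with mean $\lambda$, then $\mathbb P(|\sqrt X-\sqrt\lambda|\ge x)\le2e^{-x^2}$ for $x\ge0$.*

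**Lemma 6.** *(i) (Slud [14]) If $X\sim\mathrm B(n,p)$, $p\le1/4$, and $k$ is an integer with $np\le k\le n$, then*

$$\mathbb P(X\ge k)\ge\mathbb P\Big(\mathcal N(0,1)\ge\frac{k-np}{\sqrt{np(1-p)}}\Big).$$

*(ii) (Nemirovski; see [15]) Independent centered vectors $Y_i\in\mathbb R^d$ satisfy $\mathbb E\|\sum_iY_i\|_\infty^2\le8\ln(2d)\sum_i\mathbb E\|Y_i\|_\infty^2$.*

An entire function of exponential type at most $b$ that is bounded by one on $\mathbb R$ satisfies $|\pi(x+iy)|\le e^{b|y|}$ [16, Ch. 6].

**Lemma 7.** *Let $\pi$ be even and entire of exponential type at most $b$, with $\pi(\mathbb R)\subset[0,1]$. Based on $X\sim\mathrm{Poi}(\theta^2/2)$, there is an unbiased estimator of $\pi(\theta)$ whose second moment is at most $2e^{4b^2}$ for every $\theta$.*

**Lemma 8.** *Let $A$ be a polynomial of total degree at most $D$, with $|A|\le1$ on $\Sigma=\{1\ge W_1\ge\dots\ge W_k\ge0\}$. For $W\in\Sigma$ and $\zeta\in\mathbb C^k$,*

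$$|A(W+\zeta)|\le\exp\big(2D\sqrt{\|\zeta\|_1}\big).$$

For a real interval $[x_0,x_1]$, define $g\ge0$ on $\mathbb C$ by $\cosh g(\omega)=(|\omega-x_0|+|\omega-x_1|)/(x_1-x_0)$. This is the Green function of the interval. It vanishes on the interval, is harmonic elsewhere, and satisfies

$$g(\omega)\le2\sqrt{|\omega-x_0|/(x_1-x_0)}.\tag{9}$$

**Lemma 9.** *Let $f$ be entire, $B\ge0$ and $g_*>0$. Suppose that $|f|\le A$ on $[x_0,x_1]$ and $|f|\le Ae^B$ on the ellipse $\{g\le g_*\}$. Then $|f|\le Ae^{Bg/g_*}$ on that ellipse.*

## APPENDIX B: PROOF OF MAIN LEMMAS

### A. Proof of Lemma 1

*1) The polynomial.* Fix an integer $K'\ge1$. Define $A_0=1$ and

$$x_k=9^{k-1}W_kA_{k-1},\qquad A_k=A_{k-1}\big(1-\tfrac43x_k\big)^2,\qquad1\le k\le K'.$$

The polynomial $A=A_{K'}$ is nonnegative on $\mathbb R^{K'}$. Its total degree is less than $D=3^{K'}$, and its degree in $W_k$ is $2\cdot3^{K'-k}$.

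Let $W\in\Sigma$. If $x_k\in[0,1]$, then the triple-angle formula gives $9^kW_kA_k=x_k(3-4x_k)^2\le1$, and so $x_{k+1}\in[0,1]$. Since $x_1=W_1$, induction shows that on $\Sigma$

$$0\le A\le1,\qquad9^{K'}W_{K'}A\le1,\qquad1-A\le\frac83\sum_k9^{k-1}W_k.\tag{10}$$

*2) The weak detector.* Let $Y$ have density $(1-\cos y)/(\pi y^2)$, and let $\phi$ be its distribution function. Then $\phi$ is entire of type one, $\phi(0)=1/2$, and $\phi(x)\ge1/2+x/7$ on $[0,1]$.

If $a=0$, set $\Delta=q=0$ and $\eta=1$, and omit the weak detector everywhere below. If $a\ge1$, put $m=\lfloor L/300\rfloor$. By taking $c_1$ small, we ensure that $11a\le m$ and that $d$ exceeds any required constant. Set

$$\Delta=121a^2\sqrt L/m^2,\qquad\gamma=100^{-a},\qquad\beta=T_m(2)^{-2}\ge16^{-m}\ge d^{-0.01},$$

where $T_m$ is the Chebyshev polynomial. Then $\Delta\le\sqrt L$ and $\Delta\le C_1a^2L^{-3/2}$. Choose the integer $q$ so that $\eta=9^{-q}$ lies in $[\beta/\gamma,9\beta/\gamma)$. Define

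$$\pi_0(x)=\frac\beta2\sum_{\pm}T_m\Big(2\phi\Big(\frac{\pm x-t}{\sqrt L}\Big)\Big)^2 .$$

This function is even, takes values in $[0,1]$, and has type at most $2m/\sqrt L$. We have $|T_m|\le1$ on $[0,1]$, and $T_m(1+y)\ge e^{m\sqrt y}/2$ for $0\le y\le1$. Therefore

$$\pi_0(x)\le\beta\le\eta\gamma\ \ (|x|\le t),\qquad\pi_0(x)\ge\beta e^{11a}/8\ge8\eta\ \ (|x|\ge t+\Delta).\tag{11}$$

In particular, $\eta\le1/8$ and $q\ge1$.

*3) The sharp detectors.* Let $\psi(x)=\mathbb P(|x+hY/C|>t+\Delta+h/2)$, with $C$ a large constant. This is an even entire function of type at most $C/h$. It is at most $1/400$ for $|x|\le t+\Delta$, and at least $399/400$ for $|x|\ge t+\Delta+h$.

Consider a $\pm1$ walk started at zero, with upward probability $\psi(x)$. Let $\pi_k(x)$ be the probability that it is positive at each of the times $1,\dots,2k-1$. Then $\pi_1\ge\pi_2\ge\cdots$, and $\pi_k$ is even of type $\lesssim k/h$. Positivity requires at least $k$ upward steps. When $\psi>1/2$, the walk stays positive forever with probability $2\psi-1$. Hence $2\psi-1\le\pi_k\le(4\psi)^k$, and

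$$\pi_k(x)\le100^{-k}\ \ (|x|\le t+\Delta),\qquad\pi_k(x)\ge0.99\ \ (|x|\ge t+\Delta+h).\tag{12}$$

*4) The mean.* Let $K$ be the least integer with $9^K\ge100d$, and take $K'=K+q$. Then $K'\lesssim L$ and $D^2\le900d/\eta$.

Introduce independent variables $B_j\sim\mathrm{Bern}(\pi_0(\theta_j))$ and $\xi_j\in\{a,\dots,K\}$, where $\mathbb P(\xi_j\ge k)=\pi_k(\theta_j)$ for $a<k\le K$. Set

$$W_1=\dots=W_{q+a}=V:=\eta\gamma+\frac1{2d}\sum_jB_j,\qquad W_{q+k}=\frac\eta d\#\{j:\xi_j\ge k\}\quad(a<k\le K).$$

Define $H(\theta)=0.9\,\mathbb EA(W)$.

If $a=0$, then $W\in\Sigma$ always. If $a\ge1$, then $W\in[0,1]^{K'}$, and $W\notin\Sigma$ only if $\sum_jE_j>\eta\gamma d$, where $E_j=\eta\mathbb 1(\xi_j>a)-B_j/2\le1$. By (11) and (12), for every $\theta_j$,

$$\ln\mathbb Ee^{E_j}\le2\eta\pi_{a+1}(\theta_j)-\pi_0(\theta_j)/4\le\eta\gamma/50 .$$

So, for every set $\mathcal J$ of indices,

$$\mathbb P\Big(\sum_{j\in\mathcal J}E_j>\frac{\eta\gamma d}2\Big)\le e^{-d^{0.99}/3}\le0.01\,e^{-2D\sqrt{K'}}.\tag{13}$$

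Here we used $D\lesssim d^{0.505}$, which also gives $D\le\eta\gamma d/2$.

By Lemma 8, $A\le e^{2D\sqrt{K'}}$ on $[0,1]^{K'}$. Thus the event $W\notin\Sigma$ has probability at most $0.01$ and contributes at most $0.01$ to $\mathbb EA$. In particular, $0\le H\le1$.

If $\theta_*\le t$, then (11) and (12) bound the expectation of the last expression in (10) by $0.045+0.03$, where the first term comes from $V$. So $\mathbb EA\ge0.9$ and $H\ge3/4$. If $\theta_*\ge t+\Delta+h$, then $W_{K'}\ge\eta/d$ with probability at least $0.99$. In that case (10) gives $\mathbb EA\le0.03$.

*5) The second moment.* Call each of the variables $B_j$ and $\xi_j$ a *unit*. The expectation $\mathbb EA$ is a polynomial in the numbers $\pi_k(\theta_j)$, and it is affine in the numbers belonging to any one unit.

Split $X_j$ into two independent halves. Using Lemma 7, estimate $\pi_0(\theta_j)$ from one half, and all $\pi_k(\theta_j)$ with $k>a$ from the other. Substitute these estimates into the polynomial and multiply by $0.9$. This defines an unbiased estimator $\hat H$. The individual estimates have variances at most $v_k$, where

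$$v_0=2d^{0.001},\qquad0\le\ln v_k\lesssim1+k^2/h^2\quad(k\ge1).$$

Expand $\hat H$ in the estimation errors. A term is specified by a set of units, together with a label $k$ for each unit in the set; the label of $B_j$ is $0$. Suppose that label $k$ occurs $r_k$ times. The coefficient is $0.9$ times the expectation, over the other units, of a mixed difference of $A$. This difference has $r_0$ steps of size $1/(2d)$ in $V$ and $r_k$ steps of size $\eta/d$ in $W_{q+k}$. It vanishes if $\sum_kr_k>D$, or if $r_k>2\cdot3^{K-k}$ for some $k>a$.

Apply Lemma 8 and Cauchy's estimate, with radius $r_0^2/(D^2K')$ in $V$ and radius $r_k^2/D^2$ in $W_{q+k}$. Since $(r!)^2\le r^{2r}$, the corresponding mixed derivative is bounded on $\Sigma$ by

$$(K')^{r_0}\prod_k\frac{(e^2D^2)^{r_k}}{r_k!}.$$

On $[0,1]^{K'}$ the same bound holds with the extra factor $e^{2D\sqrt{K'}}$.

When $a\ge1$, apply (13) to the indices $j$ not involved in the term. Outside that event, all vertices of the difference lie in $\Sigma$, because at most $D\le\eta\gamma d/2$ indices are involved. Their convex hull then lies in $\Sigma$ as well. When $a=0$, this always holds. The coefficient is therefore at most $2\prod_ky_k^{r_k}/r_k!$ in absolute value, where $y_0\asymp L/\eta$ and $y_k\asymp1$ for $k\ge1$.

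Terms with different sets of units are orthogonal. For a fixed set, apply Cauchy–Schwarz over the labels with weights $2^{-k}$. There are at most $\prod_kd^{r_k}/r_k!$ terms with given multiplicities, so

$$\mathbb E\hat H^2\le4\prod_k\sum_{r_k}\frac{(2^kdv_ky_k^2)^{r_k}}{(r_k!)^3}.$$

Since $\sum_rx^r/(r!)^3\le e^{3x^{1/3}}$, the logarithm of the factor $k=0$ is $\lesssim d^{0.4}\le2^{-a}\sqrt d$. For $k>a$, the sum stops at $2\cdot3^{K-k}$, so its logarithm is $\lesssim3^{K-k}(L+k^2/h^2)$. Summing over $k>a$ proves the lemma. ∎

### B. Proof of Lemma 2

We have $h_s\gtrsim(5/4)^s\delta$. For $C$ large, it follows that $h_s\ge C_1a^2L^{-3/2}$ for all $s$. So in round $s$ each coin answers "low" with probability at least $3/4$ if $\theta_*\le\tau$. It answers "high" with probability at least $3/4$ if $\theta_*\ge\tau+\delta_s$. Between these values we regard either answer as correct. By Hoeffding's inequality, the majority errs with probability at most $4^{-s}$.

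If $|\tau-\theta_*|\le4\delta_s$ before a correct round, then $|\tau-\theta_*|\le5\delta_s/2\le4\delta_{s-1}$ after it. Suppose that $|\tilde\theta-\theta_*|\le\bar r$. The final error is then at most $3\delta$ if no round errs, and at most $9\delta_s$ if the first error is in round $s$.

By Lemma 5, $\mathbb P(|\tilde\theta-\theta_*|\ge x)\le2de^{-x^2/2}$. Moreover, the search moves a total distance of at most $2\bar r$. Its final position therefore satisfies

$$\mathbb E(\tau-\theta_*)^2\lesssim\sum_s4^{-s}\delta_s^2+de^{-\bar r^2/4}\lesssim\delta^2 .$$

By independence of the parts, $\mathbb E[\hat p_\sigma\mid\tilde\theta]$ is the probability that the search produces $\sigma$. Thus $\mathbb E\hat M=\mathbb E\tau^2$, which gives the bias bound.

Since $\sum_\sigma\hat p_\sigma=1$, we have $\hat M-\tilde\theta^2=\sum_\sigma\hat p_\sigma(\tau_\sigma^2-\tilde\theta^2)$. Minkowski's inequality and Lemma 1 give

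$$\mathbb E\big[(\hat M-\tilde\theta^2)^2\mid\tilde\theta\big]\lesssim\bar r^2(\tilde\theta^2+\bar r^2)\exp\Big(C2^{-a}\sqrt d\sum_{s\le\bar s}(s+1)(L+h_s^{-2})\Big).$$

The number of strings has been absorbed into the exponent, using $2^{-a}\sqrt d\,L\gtrsim1$. The definition of $\bar s$ gives $(\bar s+1)^2\lesssim L+1/\delta$. Hence the sum in the exponent is $\lesssim L^3+\delta^{-2}$. Finally, $\mathbb E\tilde\theta^2\lesssim\theta_*^2+L$ and $\mathbb E(\tilde\theta^2-\theta_*^2)^2\lesssim L\theta_*^2+L^2$. The variance bound follows. ∎

### C. Proof of Lemma 3

*1) A growth estimate.* Suppose that $f=f_U$ satisfies

$$|f|\le1\text{ on }J,\qquad|f|\le e^{m+\sigma\rho}\text{ on }\mathbb R,\qquad\|U\|_\infty\le e^{b^2}.$$

We claim that

$$|f|\le e^{(\sigma+6\sqrt{mb})\rho}\quad\text{on }\mathbb R.\tag{14}$$

For $\omega=x+iy$ we have $\sum_k|e^{-\omega^2}\omega^{2k}|/k!=e^{2y^2}$. So $f$ is entire, and $\ln|f|\le b^2+2y^2$. We use only this property and the bounds on $\mathbb R$. We may therefore translate $J$ to $[-2w,0]$ and, by reflection, consider only points $x>0$.

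The function $\operatorname{Re}\sqrt\omega+\operatorname{Re}\sqrt{-\omega-2w}$ is nonnegative and continuous. It is harmonic off the real axis and equals $\rho$ on it. The Phragmén–Lindelöf principle in the strips $0\le\pm y\le b$ gives

$$\ln|f(\omega)|\le m+3b|y|+\sigma\operatorname{Re}\sqrt\omega+\sigma\operatorname{Re}\sqrt{-\omega-2w}\qquad(|y|\le b).$$

Let $r_0=m/b\le\min\{b,w\}$. For $|\omega|\le r_0$, the last term is at most $\sigma|y|/(2\sqrt w)\le b|y|/2$. Thus $u=\ln|f|-\sigma\operatorname{Re}\sqrt\omega$ is at most $4.5m$ on this disc. It is nonpositive on the slit $[-r_0,0]$ and subharmonic off the slit.

In the slit disc, the harmonic measure of the circle at $x\in(0,r_0)$ is $\frac4\pi\arctan\sqrt{x/r_0}$. Hence $u(x)\le6\sqrt{mbx}$ there. For $x\ge r_0$, we have $u(x)\le m\le\sqrt{mbx}$ directly. This proves (14).

*2) Duality.* Map $U\in c_0$ to $(f_U|_J,\ e^{-m-\sigma\rho}f_U,\ e^{-b^2}U)$ in $C(J)\times C_0(\mathbb R)\times c_0$, with the maximum norm. By (14), the functional $\int f_U\,d\mu$ has norm at most one on the image. The Hahn–Banach and Riesz theorems give $v$ on $J$ and $r$ on $\mathbb R$ such that

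$$\|v\|+e^m\int e^{\sigma\rho}d|r|+e^{b^2}\|\mathcal P(\mu-v-r)\|\le1 .$$

The total mass $c$ of $\mu-v-r$ satisfies $|c|\le\|\mathcal P(\mu-v-r)\|$. Replace $v$ by $v+c[t]$ and set $\chi=\mu-v-r$. All the assertions follow. ∎

### D. Proof of Lemma 4

*1) Parameters.* Let $b^2=C_4(L^3+\ell/\sqrt d)$. The large constant $C_4$ is chosen last, and the other constants in this proof do not depend on it. Let $K\ge0$ be the least integer with $2^K\ge L$, so that $2^K\le2L$. Put

$$b_k=2^{-k}b\ \ (0\le k\le K),\qquad m_k=4(k+1)\ \ (k<K),\qquad m_K=L+3,$$

$$\sigma_{K+1}=\sqrt b,\qquad\sigma_k=\sigma_{k+1}+6\sqrt{m_kb_k}.$$

Since $\sum_k\sqrt{m_k2^{-k}}\lesssim1$, we have $\sigma_0\asymp\sqrt b$. Also $b_k^2\ge C_4L/4\ge m_k$. Take $w=CL^2/b$, with $C\ge1$ large enough that $w\ge\max\{m_k/b_k,\sigma_0^2/b_k^2\}$ for all $k$. Finally, let

$$\delta=\frac{\ln^2(e+z)}{16\sigma_0^2}\le w,\qquad\alpha=e^{-\sigma_0\sqrt\delta}=(e+z)^{-1/4}\ge\frac1d .$$

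Once $C_4$ is fixed, $\delta$ and $w$ have the stated orders. Since $t\ge w$, we have $J\subset[-t,t]$.

*2) A chain of perturbations.* Start with $\mu_0=\alpha[t+\delta]$. For $k=0,\dots,K$, apply Lemma 3 with $(b,m,\sigma)=(b_k,m_k,\sigma_{k+1})$ to write $\mu_k=v_k+r_k+\chi_k$. Then set $\mu_{k+1}=e^{m_k}|r_k|$, which satisfies the hypothesis of the next step.

Choose a probability measure $\nu$ on $J$ with $\nu\ge\sum_k2^{-k-1}|v_k|$. For $s\in\mathbb C^{K+1}$, define

$$\nu_s=\nu+\sum_{k=0}^K2^{-k-1}s_k\chi_k .$$

Put $\eta_0=1$ and $\eta_k=2e^{-4k}$ for $k\ge1$. Call $s\in[0,1]^{K+1}$ *admissible* if $s_k\ge\eta_ks_{k-1}$ for all $k\ge1$. We have

$$\nu_s=\Big(\nu-\sum_k\frac{s_kv_k}{2^{k+1}}\Big)+\frac{s_0\mu_0}2+\sum_{k=1}^K\frac{s_k\mu_k-2s_{k-1}r_{k-1}}{2^{k+1}}-\frac{s_Kr_K}{2^{K+1}}.\tag{15}$$

For admissible $s$, the first three terms are positive measures. The last has norm at most $s_K/(20d)$. Since $\nu_s$ has total mass one, $\|\nu_s\|\le1+1/d$.

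For such $s$ we also have $\int e^{\sqrt b\rho}d|\nu_s|\le4$. A union bound shows that $|\nu_s|^{\otimes(d-1)}$ gives mass $\lesssim e^{-x}$ to the set $\{\max_j\sqrt b\,\rho(\theta_j)>L+x\}$. Since $|\theta_j-t|\le2w+\rho(\theta_j)^2$ and $L^2/b\le w$, it follows that

$$\int\Omega\,d|\nu_s|^{\otimes(d-1)}\lesssim1.\tag{16}$$

Suppose now that $U$ has the properties excluded by the lemma. Define the polynomials

$$\Phi(s)=\int f_U\,d\nu_s^{\otimes(d-1)},\qquad\varphi(\omega)=\Phi(\eta_0\omega,\dots,\eta_K\omega).$$

By (16), there is a universal $A\ge1$ with $|\Phi|\le A$ at admissible points. These points include the box $[0,1]\times\prod_{k\ge1}[\eta_k,1]$, and the segment $\{(\eta_k\omega)_k:0\le\omega\le1\}$.

*3) The polynomial $\varphi$ rises quickly.* Let $\omega_*=1/(\alpha d)\le1$ and $s=(\eta_k\omega_*)_k$. By (15),

$$|\nu_s|(\mathbb R\setminus\{t+\delta\})\le1-\frac1{2d}+\frac2{20d}\le1-\frac1{4d}.$$

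The function $1-G$ lies in $[0,1]$, and it vanishes when some coordinate equals $t+\delta$. Hence

$$\int G\,d\nu_s^{\otimes(d-1)}\ge1-\Big(1-\frac1{4d}\Big)^{d-1}\ge1-e^{-1/8}>0.11 .$$

On the other hand, $G=0$ on $J^{d-1}$. By (16), a sufficiently small universal $\epsilon_0$ gives

$$\varphi(\omega_*)-\varphi(0)\ge0.1.\tag{17}$$

*4) A Markov inequality for $\varphi$.* Let $g_k$ be the Green function of the $k$-th side of the box. If $g_k(s_k)\le b_k^2/2$ for all $k$, then $|s_k|\le2e^{b_k^2/2}$. It follows that $\|\mathcal P\nu_s\|\le1+4e^{-b_K^2/2}\le1+1/d$, and so $|\Phi(s)|\le eS^2\le S^3$. Applying Lemma 9 to one variable at a time gives, on this product of ellipses,

$$|\Phi(s)|\le A\exp\Big(\sum_k\frac{6\ell}{b_k^2}g_k(s_k)\Big).\tag{18}$$

Put $D=\ell/b^2$. By (9), $g_k(\eta_k\omega)\le3\sqrt{\eta_k(1+|\omega|)}$. Since $\sum_k4^k\sqrt{\eta_k}\lesssim1$, the exponent in (18) at $s=(\eta_k\omega)_k$ is at most $CD\sqrt{1+|\omega|}$.

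For $|\omega|\le\max\{2,D^{-2}\}$, this quantity is at most $3\ell$ when $C_4$ and $S$ are large. Each $s_k$ then lies in its ellipse. So for these $\omega$,

$$|\varphi(\omega)|\le A\exp\big(CD\sqrt{1+|\omega|}\big).$$

If $D\le1$, this shows that $|\varphi|\lesssim1$ for $|\omega|\le1/(4D^2)$. If $D>1$, apply Lemma 9 to the interval $[0,1]$ and the ellipse $\{g_0\le1\}\subset\{|\omega|\le2\}$. It gives $|\varphi|\le Ae^{2CDg_0}$ there, and (9) yields the same conclusion.

By the Schwarz lemma, $|\varphi(\omega)-\varphi(0)|\lesssim D^2\omega$ for $0\le\omega\le1/(4D^2)$. The inequality extends to all of $[0,1]$, because $|\varphi|\le A$ there. Since $D=\sqrt d/(C_4(1+z))$, (17) implies

$$1\lesssim\frac{D^2}{\alpha d}=\frac{(e+z)^{1/4}}{C_4^2(1+z)^2}\le\frac2{C_4^2}.$$

This is false for large $C_4$. ∎

## APPENDIX C: PROOF OF AUXILIARY LEMMAS

### A. Proof of Lemma 5

The binomial moment generating function is bounded by that of the Poisson law with the same mean. In either tail, the Chernoff exponent at $k$ is therefore at least $k\ln(k/\lambda)-k+\lambda\ge(\sqrt k-\sqrt\lambda)^2$. ∎

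### B. Proof of Lemma 7

Since $\pi$ is even, $f(\lambda)=\pi(\sqrt{2\lambda})=\sum_kc_k\lambda^k$ is entire, of order at most $1/2$. Let $X\sim\mathrm{Poi}(\lambda)$, and write $(X)_k$ for the falling factorial. Then $\hat f=\sum_kc_k(X)_k$ is unbiased for $f(\lambda)$.

The identity $(X)_k(X)_l=\sum_r\binom kr\binom lr r!\,(X)_{k+l-r}$ gives

$$\mathbb E\hat f^2=\sum_r\frac{\lambda^rf^{(r)}(\lambda)^2}{r!}=\mathbb E\big|f(\lambda+\sqrt\lambda Z)\big|^2,$$

where $Z$ is a standard complex Gaussian. The sums converge absolutely, because $\sum_k|c_k|\lambda^k$ also has order at most $1/2$.

For the principal root, $|(\lambda+\sqrt\lambda Z)^{1/2}-\sqrt\lambda|\le|Z|$. Hence

$$\mathbb E\hat f^2\le\mathbb Ee^{2\sqrt2\,b|Z|}\le e^{4b^2}\,\mathbb Ee^{|Z|^2/2}=2e^{4b^2}.\qquad∎$$

### C. Proof of Lemma 8

This is the classical argument for the extremal function of a simplex. Write the barycentric coordinates of $W+\zeta$ as $y_0^2,\dots,y_k^2$. Then $\sum_jy_j^2=1$ and $\sum_j|y_j|^2\le1+2\|\zeta\|_1$.

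The first identity gives $y=u\cosh s+iv\sinh s$, with $u,v$ real and orthonormal and $s\ge0$. The second gives $s\le\sinh s\le\sqrt{\|\zeta\|_1}$.

Evaluate $A$ at the point with barycentric coordinates $(u_j\cos x+v_j\sin x)^2$. As a function of $x$, this is a trigonometric polynomial of degree at most $2D$, bounded by one on $\mathbb R$. Its modulus at $x=is$ is therefore at most $e^{2Ds}$. ∎

### D. Proof of Lemma 9

The function $\ln|f|-Bg/g_*$ is subharmonic on $\{0<g<g_*\}$. It is at most $\ln A$ on both boundary components. The maximum principle gives the claim. ∎
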